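# Optimal Convergence Rates for the Resampled Knowledge Gradient with Nonlinear Belief Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knowledge gradient with discrete priors (KGDP), which chooses experiments using $L$ sampled parameters that are resampled as data arrive. The convergence theorem of He and Powell for this method needs a finite pool containing the truth and gives no rate. We prove the optimal Bayesian rate $N^{-1/2}$ after $N$ experiments, for every fixed $L\ge2$ and every prior on an arbitrary parameter space, with constants that do not depend on the prior. The entropy policy attains this rate when only two candidates are redrawn at a time. The function-value policy can miss the optimal alternative forever, contrary to the original claim, but attains the rate if all candidates are periodically redrawn. With two candidates and $M$ alternatives, both policies learn the function with uniform error $O(\sqrt{M\log M/N})$, which is minimax optimal. They also attain $N^{-1/2}$ for analytic models on compact design sets.

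## 1. Introduction

Suppose that a performance metric depends on a design through a known formula with an unknown parameter. We can afford $N$ noisy experiments, chosen one at a time. At the end we want a good design and an accurate model, and we want to know how the errors decrease with $N$.

The knowledge gradient [7] picks the experiment with the largest one-step value of information. It is consistent for Gaussian beliefs [7, 1], and its limiting allocation is known for independent normal beliefs [17]. The finite-time bounds of [21] require submodularity. Outside Gaussian models it can stop learning too early [5, 16].

For nonlinear models, adaptive design has been analyzed under identifiability or regularity conditions [8, 13], and under conditions guaranteeing that queries split the posterior [19, 20]. The latter work descends from query by committee [18], which measures where posterior samples disagree. Regret bounds for posterior sampling and its approximations appear in [15, 3, 14]. None of these results covers the policies studied here.

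KGDP [4] makes the knowledge gradient tractable by replacing the belief with $L$ weighted candidates. He and Powell [12] add resampling and consider two scores, one based on function values (KGDP-$f$) and one on entropy (KGDP-$H$). Their main theorem [12, Theorem 5.2] asserts that both policies eventually find the true parameter and the best alternative, provided the alternatives are finite and the truth lies in a finite pool. Later work treats continuous alternatives [11] and online learning [10], again asymptotically. We know of no convergence rate for resampling KGDP. Since the pool stands in for a continuum, a useful rate should not deteriorate as the pool is refined.

Our contributions are the following:

- We prove that KGDP-$H$, with the likelihood weights and partial replacement of [12], converges at rate $N^{-1/2}$ uniformly over all priors (Theorem 5.5).
- We show that KGDP-$f$ can be inconsistent (Proposition 4.2), and that periodically redrawing all candidates gives it the rate $N^{-1/2}$ for every $L$ (Theorem 6.7).
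- For $L=2$ we obtain the minimax dependence on the number of alternatives. For $L=2$, and for equally weighted KGDP-$H$, we also cover analytic models with continuous alternatives (Theorem 6.4 and Lemma 6.5).
- We show that the rate is optimal, that the constant for KGDP-$f$ must grow exponentially in $L$, and that resampling from a fixed number of best-fitting parameters allows no uniform rate (Section 7).

Sections 2 and 3 describe the model and the resampling procedures. Section 4 gives the counterexample, Sections 5 and 6 the rates, and Section 7 the lower bounds. Section 8 concludes. Full proofs are in the Appendix. Statements of [12] are numbered as in its November 2016 arXiv version.

## 2. Knowledge Gradient with a Sampled Belief

### 2.1. The Learning Problem

The true parameter $\theta^*$ is drawn from a prior $\pi$ on a standard Borel space $\Theta$. The setting of [12] is the uniform prior on a finite pool. The set $\mathcal X$ has $M$ alternatives, unless stated otherwise. We use the noise standard deviation as the unit, so measuring $x^n$ returns
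$$\hat y^{n+1}=f(x^n;\theta^*)+W^{n+1},$$
with independent $W^{n+1}\sim\mathcal N(0,1)$. We assume only that $f$ is measurable and $0\le f\le B$, where $B\ge1$. Write $f_\theta=f(\cdot\,;\theta)$, let $\|\cdot\|$ be the supremum norm on $\mathcal X$, and let $\phi$ be the standard normal density.

Let $\mathcal F^n$ record the first $n$ measurements and all random draws made by the algorithm before iteration $n$. The posterior is $\pi^n(d\theta)\propto\mathcal L^n(\theta)\pi(d\theta)$, where
$$\mathcal L^n(\theta)=e^{-n\,\mathrm{MSE}^n(\theta)/2},\qquad \mathrm{MSE}^n(\theta)=\frac1n\sum_{j<n}\big(\hat y^{j+1}-f(x^j;\theta)\big)^2,$$
and $\mathcal L^0=1$.

### 2.2. The KGDP-$f$ and KGDP-$H$ Policies

Take candidates $\theta_1,\dots,\theta_L$, $L\ge2$, with positive weights $p_i$ summing to one, and write $f_i=f_{\theta_i}$. The scores of [12] are
$$\nu^f(x)=\int\max_{a\in\mathcal X}\sum_ip_if_i(a)\phi(y-f_i(x))\,dy-\max_{a\in\mathcal X}\sum_ip_if_i(a),$$
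$$\nu^H(x)=\sum_ip_i\,\mathrm{KL}(P_i\,\|\,\bar P),\qquad P_i=\mathcal N(f_i(x),1),\quad \bar P=\sum_ip_iP_i.$$
The second is the expected decrease in the entropy of $p$.

Each policy measures a maximizer of its score. The *spread* of $x$ is $\max_if_i(x)-\min_if_i(x)$. If all scores are zero, we measure an alternative of largest spread. Other ties are broken in any measurable way.

## 3. Resampling from the Posterior

### 3.1. The Small Pool

At each $n$, let $\vartheta_1^n,\vartheta_2^n,\dots$ be fresh draws from $\pi^n$. Given $\mathcal F^n$, these draws and $\theta^*$ are independent and identically distributed.

New candidates may be restricted to a *small pool* $\mathbb S^n\subset\Theta$ determined by $\mathcal F^n$. We assume
$$\Lambda:=\sum_{n\ge0}\ell_n<\infty,\qquad \ell_n:=\mathbb P(\theta^*\notin\mathbb S^n).$$
This holds for $\mathbb S^n=\Theta$. It also holds for the sub-level sets $\{\mathrm{MSE}^n\le\delta\}$ of [12] with any fixed $\delta>1$ and $\mathbb S^0=\Theta$, since then $\ell_n=\mathbb P(\chi_n^2>\delta n)$.

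### 3.2. Resampling Procedures

Fix a period $\tau\ge1$. Let $\mathcal T$ be the set of multiples of $\tau$ in $[0,N)$, and let $T=|\mathcal T|=\lceil N/\tau\rceil$. At each $n\in\mathcal T$ we impose one of two conditions.

**(P) Partial resampling.** If $\vartheta_1^n,\vartheta_2^n\in\mathbb S^n$, both are among the candidates. The other candidates are arbitrary, and $p_i\propto\mathcal L^n(\theta_i)$.

**(C) Complete resampling.** If $\vartheta_1^n,\dots,\vartheta_L^n\in\mathbb S^n$, they are the candidates, with repetitions allowed. The weights are $p_i\propto w^n(\theta_i)$ for any positive function $w^n$ determined by $\mathcal F^n$, such as $1$ or $\mathcal L^n$.

Nothing is required at other iterations, so any further resampling is allowed there.

Steps 1–4 of [12, Section 3.4] satisfy (P) when they use the sub-level set and replace at least two candidates. Indeed, weighted sampling without replacement amounts to reading $\vartheta_1^n,\vartheta_2^n,\dots$ and skipping repeats and terms outside $\mathbb S^n$. We omit their Step 5, a repetition loop that need not terminate when candidates are distinct.

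### 3.3. Evaluation Metrics

After $N$ measurements we report the posterior draw $\hat\theta^N=\vartheta_1^N$ and a maximizer $\hat x^N$ of $f_{\hat\theta^N}$. The model error and the opportunity cost are
$$e_N=\|f_{\hat\theta^N}-f_{\theta^*}\|,\qquad OC_N=\max_xf(x;\theta^*)-f(\hat x^N;\theta^*)\le2e_N.$$
Expectations include the draw of $\theta^*$. By Jensen's inequality, the posterior mean of $f$ has expected error at most $\mathbb Ee_N$. If $|\theta-\theta'|\le c\|f_\theta-f_{\theta'}\|$ on $\Theta$, our bounds also apply to the parameter error.

## 4. Failure of KGDP-$f$ without Resampling

The proofs in [12] rely on the equality case of their Lemma 4.2: the score $\nu^f(x)$ vanishes only if the candidates share a maximizer or agree at $x$. This can fail when a candidate lies between two others. For $0<\zeta\le1$, take three alternatives and the uniform prior on
$$f_{(1)}=\tfrac16(9,6,0),\quad f_{(2)}=\tfrac16(3,0,0),\quad f_{(3)}=\tfrac16(4,5,0),\quad f_{(4)}=\tfrac16(4,5,\zeta).$$
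Let $q_i$ be the total weight of the candidates equal to $f_{(i)}$.

**Lemma 4.1.** *Suppose that*
$$q_4>0,\qquad q_3+q_4\le\tfrac52\min(q_1,q_2).\tag{4.1}$$
*Then alternative 1 has the best weighted mean, $\nu^f(1)=\nu^f(2)=0$, and $\nu^f(3)>0$.*

**Proposition 4.2.** *Run KGDP-$f$ with these four fixed candidates, equal initial weights, and truth $f_{(3)}$. With probability at least $1/3$, it always measures alternative 3, always ranks the suboptimal alternative 1 first, and never gives the truth a weight above $1/3$.*

No ties between maximal scores occur on this event. The KGDP-$f$ part of [12, Theorem 4.7] is therefore false. So is that of [12, Theorem 5.2] if candidates are kept distinct, because resampling from this pool with $L=4$ changes nothing. In particular, (P) does not suffice for KGDP-$f$.

## 5. Convergence Rate with Partial Resampling

We first bound the final error by the distance between two earlier posterior draws. We then show that KGDP-$H$ returns to a frequently measured alternative only when this distance is small. The difficulty is that retained candidates may have much larger weights than fresh ones, and so dominate the score.

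For later use, we state the first two lemmas for a partition of $\mathcal X$ into $M$ *cells*. In this section the cells are single alternatives. Let $N_c^n$ count the measurements in cell $c$ before iteration $n$, and let $k_n$ be this count for the cell containing $x^n$.

**Lemma 5.1.** *The following hold under any policy.*

*(a) For $0<\alpha\le1$ and $n<N$, we have $\mathbb Ee_N^\alpha\le2\,\mathbb E\|f_{\vartheta_1^n}-f_{\vartheta_2^n}\|^\alpha$.*

*(b) At most $M$ iterations have $k_n=0$, and for $0<\beta<1$,*
$$\frac1T\sum_{n\in\mathcal T:\,k_n\ge1}k_n^{-\beta}\le\frac{(M/T)^\beta}{1-\beta}.$$

For $b,\gamma>0$, define the standardized residual and its excess by
$$z_c^n(\theta)=\frac1{\sqrt{N_c^n}}\sum_{j<n:\,x^j\in c}\big(\hat y^{j+1}-f(x^j;\theta)\big),\qquad U_c^n(\theta)=\Big(\frac{z_c^n(\theta)^2}2-\gamma\Big|\log\frac{N_c^n}b\Big|\Big)^+.$$
Both are zero if $N_c^n=0$. The next lemma uses the device of [15], which transfers confidence bounds from $\theta^*$ to posterior draws. It also follows [3] in using a count-dependent width to avoid a factor $\log N$.

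**Lemma 5.2.** *For $0<\beta<1$ there is $C=C(\beta,\gamma)$ such that, for every policy, all $n,i,b$, and every set $A$ of cells,*
$$\mathbb E\exp\Big(\beta\sum_{c\in A}U_c^n(\vartheta_i^n)\Big)\le C^{|A|}.$$

Next we describe the choice made by KGDP-$H$.

**Lemma 5.3.** *Let $p_m$ be a largest weight, let $x$ maximize $\nu^H$, and set $\kappa=1/(3B\sqrt L)$. Then some $j$ satisfies*
$$p_j\big(f_j(x)-f_m(x)\big)^2\ge\kappa^2\max_ip_i\|f_i-f_m\|^2.$$

The following deterministic bound limits how far any candidate can outweigh a fresh one.

**Lemma 5.4.** *Let $0<\epsilon<1/2$, $b=N\ge n$, and $\gamma=\epsilon(1-\epsilon)/M$. For $\theta,\vartheta\in\Theta$, put $g=f_\theta-f_\vartheta$ and $G^n(\vartheta)=\exp\big(M+\frac1{1-\epsilon}\sum_xU_x^n(\vartheta)\big)$. Then*
$$\frac{\mathcal L^n(\theta)}{\mathcal L^n(\vartheta)}\le G^n(\vartheta)\,\big(1+N\|g\|^2\big)^\epsilon\exp\Big(-\frac\epsilon2\sum_xN_x^n\,g(x)^2\Big).$$

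These lemmas give our first main result.

**Theorem 5.5.** *Run KGDP-$H$ under (P). For every $\alpha\in(0,1)$ there is a constant $C$, depending only on $\alpha,M,L,B,\tau,\Lambda$, such that for every model, prior and $N\ge1$,*
$$\mathbb E\big(\sqrt N\,e_N\big)^\alpha\le C.$$
*In particular, $\mathbb P(e_N>u/\sqrt N)\le Cu^{-\alpha}$ for all $u>0$.*

*Sketch of proof.* Let $\Delta$ be the distance from a fresh draw to the most likely candidate. Lemmas 5.3 and 5.4 give $N\Delta^2\le C(G^nN/k_n)^{1/(1-\epsilon)}$. Lemmas 5.1 and 5.2 control the two factors on the right.

## 6. Convergence Rate with Complete Resampling

Under (C) we bound the expected error itself. In this section $C$ denotes a universal constant, and
$$\mathcal R_N=\sqrt{\frac{M\log(LM)}T}+\frac{B(M+L\Lambda)}T.$$

Let $\mu^n(\theta)$ be the average of $f_\theta$ over the $k_n$ earlier measurement points in the cell of $x^n$. Set
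$$Q_n=\max_{i,j\le L}|\mu^n(\vartheta_i^n)-\mu^n(\vartheta_j^n)|,$$
with $Q_n=B$ if $k_n=0$. When cells are single alternatives, $Q_n$ bounds the spread of the draws at $x^n$.

**Lemma 6.1.** *Under any policy, $T^{-1}\sum_{n\in\mathcal T}\mathbb EQ_n\le C\mathcal R_N$.*

It remains to show that KGDP measures alternatives with a large spread.

### 6.1. Two Candidates or Equal Weights

Here $\mathcal X$ may be any compact metric space, with each $f_\theta$ continuous.

**Definition 6.2.** A partition of $\mathcal X$ into Borel cells is *$\eta$-fine* if $|h(x)-h(x')|\le\eta\|h\|$ for every $h=f_\theta-f_{\theta'}$ and all $x,x'$ in the same cell.

The partition of a finite set into single alternatives is $\eta$-fine for every $\eta$. The next lemma is an instance of Blackwell's comparison of experiments [2].

**Lemma 6.3.** *If $L=2$, both policies measure a maximizer of $|f_1-f_2|$.*

**Theorem 6.4.** *Assume (C) and one of the following:*

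*(a) $L=2$, the policy is KGDP-$f$ or KGDP-$H$, and $\kappa=1$;*

*(b) the policy is KGDP-$H$ with equal weights, and $\kappa=1/(3B\sqrt L)$.*

*If $\mathcal X$ has a $\kappa/2$-fine partition into $M$ cells, then for every prior and $N\ge1$,*
$$\mathbb Ee_N\le C\kappa^{-1}\mathcal R_N.$$

Analytic models always have such partitions. The proof adapts the classical theorem on bounded generators of analytic ideals [9, Chapter II], also used in the study of Bautin ideals [6].

**Lemma 6.5.** *Let $\Theta\subset\mathbb R^d$ be compact. Suppose the functions $f(x;\cdot)$ extend holomorphically to one complex neighborhood of $\Theta$, with a bound uniform in $x$. Then $\mathcal X$ has a finite $\eta$-fine partition for every $\eta>0$.*

Hence $\mathbb Ee_N=O(N^{-1/2})$ in both cases of Theorem 6.4 for all such models, including those that are not identifiable or have singular Fisher information.

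### 6.2. KGDP-$f$ with Any Number of Candidates

We return to finite $\mathcal X$. For $L\ge3$, KGDP-$f$ may prefer an alternative with a tiny spread, as in Section 4. This cannot happen when all candidates but one differ from the remaining candidate in the same way.

**Lemma 6.6.** *Fix $L\ge3$, $\theta_1\in\Theta$, a positive function $w$ on $\Theta$, and $t\in(0,1]$. The set $\{\theta:\|f_\theta-f_1\|\ge t\}$ splits into at most $2M^3$ types with the following property. If $\theta_2,\dots,\theta_L$ have the same type and $p_i\propto w(\theta_i)$, then KGDP-$f$ measures an alternative whose spread exceeds $t/(L^2M)$.*

This leads to our second main result.

**Theorem 6.7.** *Run KGDP-$f$ under (C) with any $L\ge2$. For every model, prior and $N\ge1$,*
$$\mathbb E\,OC_N\le2\,\mathbb Ee_N\le CBL^2(4M^3)^L\,\mathcal R_N.$$

*Sketch of proof.* Take for $t$ the median posterior distance from the first draw, capped at 1. The other draws share a type with probability at least $(4M^3)^{1-L}$. Then apply Lemmas 6.6 and 6.1.

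The rates also give almost sure convergence.

**Corollary 6.8.** *In the setting of Theorem 5.5, 6.4 or 6.7, for $\pi$-almost every $\theta^*$,*
$$\pi^n\big\{\theta:\|f_\theta-f_{\theta^*}\|>n^{-1/2}\log^2n\big\}\to0\quad\text{almost surely.}$$

For a finite pool of distinct functions, this gives $\pi^n(\{\theta^*\})\to1$ for every $\theta^*$. The minimum-MSE parameter is then eventually the truth, and its maximizer is optimal. These are the conclusions sought in [12].

## 7. Lower Bounds

We first show that the rates cannot be improved.

**Proposition 7.1.** *Let $M\ge2$ and $N\ge M\log M$. There is a finite pool with $B=1$ on which every policy and every estimate $\hat f$ satisfy*
$$\mathbb P\Big(\|\hat f-f_{\theta^*}\|\ge\tfrac1{17}\sqrt{M\log M/N}\Big)\ge\tfrac1{12}.$$
*There is also a pool on two alternatives where every policy and recommendation have expected opportunity cost at least $1/(4\sqrt N)$.*

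Thus the exponent in all three theorems is optimal. For fixed $B,\tau,\Lambda$, Theorem 6.4(a) is optimal jointly in $M$ and $N$.

The exponential dependence on $L$ in Theorem 6.7 is also unavoidable. In the worst case, a larger sample makes KGDP-$f$ slower.

**Proposition 7.2.** *Run KGDP-$f$ on the pool of Section 4 under (C), with $\tau=1$, $\mathbb S^n=\Theta$, and equal or likelihood weights. If $N\le e^{L/1250}/12$, then $\liminf_{\zeta\to0}\mathbb E\,OC_N\ge1/24$.*

Finally, [12] also proposes taking the $R$ parameters of smallest MSE as the small pool. No uniform rate holds for that choice.

**Proposition 7.3.** *Run KGDP-$H$ with this small pool, where $R\ge L$, keeping the candidates distinct and choosing the initial ones uniformly. There is $c=c(R,L)>0$ such that, for every $N$, some pool with $M=2$ and $B=1$ has $\mathbb P(e_N\ge1)\ge c$.*

## 8. Conclusion

Resampling KGDP converges at the optimal rate with a fixed number of candidates and without a finite pool. Two fresh candidates suffice for the entropy score. The function-value score can fail under partial replacement, and complete replacement repairs it.

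Our finite-time bounds average over the prior and assume exact posterior sampling. The constant in Theorem 5.5 is exponential in $M$, and we do not know whether that theorem holds for $\alpha=1$. We have not treated KGDP-$f$ with $L\ge3$ on continuous alternatives.

## Appendix (Proofs)

### Proof of Lemma 4.1

Alternative 3 is worse than alternative 1 under every parameter. The weighted advantage of 2 over 1 is $(q_3+q_4-3q_1-3q_2)/6<0$.

Fix $x\in\{1,2\}$ and put $\phi_i=\phi(y-f_{(i)}(x))$. The value $f_{(3)}(x)=f_{(4)}(x)$ lies in the interval $[f_{(2)}(x),f_{(1)}(x)]$ of length 1. If $y$ is outside the interval, an endpoint is closer to $y$ than this value is. Otherwise an endpoint is within $1/2$ of $y$. In both cases $\phi_3=\phi_4\le e^{1/8}(\phi_1+\phi_2)$.

After observing $y$, the advantage of 2 over 1 is a positive multiple of
$$(q_3+q_4)\phi_3-3(q_1\phi_1+q_2\phi_2)\le\big(\tfrac52e^{1/8}-3\big)\min(q_1,q_2)(\phi_1+\phi_2)<0.$$
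The best alternative never changes, so $\nu^f(x)=0$. At $x=3$, a large observation moves almost all weight to $f_{(4)}$ and makes alternative 2 strictly best. Hence $\nu^f(3)>0$. ∎

### Proof of Proposition 4.2

Suppose only alternative 3 is measured. Then $q_1=q_2=q_3$, and $q_4/q_3$ is a likelihood ratio, hence a nonnegative martingale starting at 1. By the maximal inequality, it stays below $3/2$ forever with probability at least $1/3$. On that event (4.1) always holds. By Lemma 4.1 and induction, KGDP-$f$ makes exactly these measurements and always ranks alternative 1 first. ∎

### Proof of Lemma 5.1

(a) Put $g=f_{\vartheta_1^n}$. Then $e_N^\alpha\le\|f_{\hat\theta^N}-g\|^\alpha+\|f_{\theta^*}-g\|^\alpha$. Since $g$ is $\mathcal F^N$-measurable, the two terms have equal expectations. Moreover, $(\theta^*,\vartheta_1^n)$ has the same law as $(\vartheta_2^n,\vartheta_1^n)$.

(b) Within a cell, the counts $k_n$ are distinct nonnegative integers. A cell visited at $T_c$ times in $\mathcal T$ therefore contributes at most $T_c^{1-\beta}/(1-\beta)$ to the sum. Concavity gives $\sum_cT_c^{1-\beta}\le M^\beta T^{1-\beta}$. ∎

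### Proof of Lemma 5.2

We may replace $\vartheta_i^n$ by $\theta^*$, since they have the same law given $\mathcal F^n$. Without changing the law of the process, let the $k$th measurement in cell $c$ have noise $\xi_{c,k}$, taken from an independent standard normal array. Put $Z_{c,k}=k^{-1/2}\sum_{j\le k}\xi_{c,j}$. Then
$$U_c^n(\theta^*)\le U_c:=\sup_{k\ge1}\big(Z_{c,k}^2/2-\gamma|\log(k/b)|\big)^+,$$
and the $U_c$ are independent.

Choose $q\in(1,1/\beta)$. For $j\in\mathbb Z$, consider the block $bq^{j-1}<k\le bq^j$. The Gaussian maximal inequality gives $\mathbb P(\max_kZ_{c,k}^2/2>v)\le2e^{-v/q}$ on this block. Also $|\log(k/b)|\ge(|j|-1)^+\log q$ there. Summing over blocks,
$$\mathbb P(U_c>u)\le2e^{-u/q}\sum_{j\in\mathbb Z}q^{-\gamma(|j|-1)^+/q}.$$
The series converges and $\beta<1/q$, so $\mathbb Ee^{\beta U_c}\le C(\beta,\gamma)$. ∎

### Proof of Lemma 5.3

Fix an alternative $a$ and put $d_i=|f_i(a)-f_m(a)|$. Since $\bar P$ minimizes $P\mapsto\sum_ip_i\mathrm{KL}(P_i\|P)$,
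$$\nu^H(a)\le\sum_ip_i\mathrm{KL}(P_i\|P_m)\le L\max_ip_id_i^2.$$
For $i\ne m$, Pinsker's inequality and $p_m\ge p_i$ give
$$\nu^H(a)\ge2p_i\big[\mathrm{TV}(P_i,\bar P)^2+\mathrm{TV}(P_m,\bar P)^2\big]\ge p_i\mathrm{TV}(P_i,P_m)^2.$$
Here $\mathrm{TV}(P_i,P_m)=\int_{-d_i/2}^{d_i/2}\phi\ge\min(d_i,1)/3\ge d_i/(3B)$. Apply the upper bound at $x$ and the lower bound at every $a$, and use $\nu^H(x)\ge\nu^H(a)$. ∎

### Proof of Lemma 5.4

Write $z_x=z_x^n(\vartheta)$, $U_x=U_x^n(\vartheta)$ and $s_x=\sqrt{N_x^n}\,|g(x)|$. Expanding the squares,
$$\log\frac{\mathcal L^n(\theta)}{\mathcal L^n(\vartheta)}\le\sum_x\big(|z_x|s_x-s_x^2/2\big).$$
Terms with $s_x=0$ vanish. For the others let $u=\min(s_x,1)$. Since $s_x=u\max(s_x,1)$, Young's inequality gives
$$|z_x|s_x-\frac{s_x^2}2\le\frac{u^2z_x^2}{2(1-\epsilon)}+\frac12-\frac\epsilon2s_x^2.$$
We have $z_x^2/2\le U_x+\gamma\log(N/N_x^n)$ and $N/N_x^n\le(1+N\|g\|^2)/u^2$. As $u\le1$ and $u^2\log u^{-2}\le1/e$,
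$$u^2z_x^2/2\le U_x+\gamma\log(1+N\|g\|^2)+\gamma/e.$$
Sum over $x$, using $M\gamma/(1-\epsilon)=\epsilon$ and $M/2+\epsilon/e\le M$. ∎

### Proof of Theorem 5.5

Choose $\epsilon\in(0,1/2)$ with $\alpha<(1-\epsilon)^2$, and let $\beta=\alpha/(1-\epsilon)$. Call $n\in\mathcal T$ *regular* if $k_n\ge1$ and $\vartheta_1^n,\vartheta_2^n\in\mathbb S^n$. The expected number of other times in $\mathcal T$ is at most $M+2\Lambda$.

Fix a regular $n$ and $\vartheta\in\{\vartheta_1^n,\vartheta_2^n\}$, and write $G=G^n(\vartheta)$. Take $m$ and $j$ from Lemma 5.3 at $x^n$. Put $\Delta=\|f_\vartheta-f_m\|$ and $D=\|f_j-f_m\|$. Applying that lemma with $i=j$, and then with the index of $\vartheta$, gives
$$|f_j(x^n)-f_m(x^n)|\ge\kappa D,\qquad \kappa^2\Delta^2\le\frac{\mathcal L^n(\theta_j)}{\mathcal L^n(\vartheta)}D^2.$$
By the first inequality, some $\theta\in\{\theta_j,\theta_m\}$ has $|f_\theta(x^n)-f_\vartheta(x^n)|\ge\kappa D/2$. For either choice, $\mathcal L^n(\theta_j)\le\mathcal L^n(\theta)$ and $\|f_\theta-f_\vartheta\|\le D+\Delta$. Lemma 5.4 now yields
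$$\kappa^2\Delta^2\le G\big(1+N(D+\Delta)^2\big)^\epsilon D^2e^{-\epsilon\kappa^2k_nD^2/8}.$$

Set $v=N\Delta^2$, $r=N/k_n\ge1$ and $y=k_nD^2$. Then
$$\kappa^2v\le G(1+2ry+2v)^\epsilon\,ry\,e^{-\epsilon\kappa^2y/8}\le CG\big(r^{1+\epsilon}+rv^\epsilon\big).$$
So either $v\le CGr^{1+\epsilon}$ or $v^{1-\epsilon}\le CGr$. Since $G,r\ge1$, both cases give $v\le C(Gr)^{1/(1-\epsilon)}$. Hence $v^{\alpha/2}\le C(Gr)^{\beta/2}\le C(G^\beta+r^\beta)$.

Using this for both draws, at every regular time we obtain
$$N^{\alpha/2}\|f_{\vartheta_1^n}-f_{\vartheta_2^n}\|^\alpha\le C\big[G^n(\vartheta_1^n)^\beta+G^n(\vartheta_2^n)^\beta+(N/k_n)^\beta\big].$$
The first two terms have bounded expectations by Lemma 5.2, because $\beta/(1-\epsilon)<1$. By Lemma 5.1(b), the last term contributes at most $(\tau M)^\beta/(1-\beta)$ to the average over $\mathcal T$. Averaging Lemma 5.1(a) over $\mathcal T$ gives
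$$\mathbb Ee_N^\alpha\le CN^{-\alpha/2}+2B^\alpha(M+2\Lambda)/T\le C'N^{-\alpha/2}.\qquad∎$$

### Proof of Lemma 6.1

Take $\gamma=1$ and $b=T/M$. Let $\Gamma=\log(LM)$ and $V_n=\max_{i\le L,\,c}U_c^n(\vartheta_i^n)$. Lemma 5.2 gives $\mathbb P(V_n>u)\le CLMe^{-u/2}$, so $\mathbb E(V_n/\Gamma)^{3/2}\le C$.

Suppose $k_n\ge1$. Let $c$ be the cell of $x^n$, and put $r=b/k_n$. Then $Q_n\le2\max_i|z_c^n(\vartheta_i^n)|/\sqrt{k_n}$, and so
$$\sqrt b\,Q_n\le C\big(\sqrt{V_nr}+\sqrt{r|\log r|}\big)\le C\sqrt\Gamma\,\big[(V_n/\Gamma)^{3/2}+1+r^{3/4}\big].$$
The last step uses Young's inequality and $r|\log r|\le1+r^{3/2}$. By Lemma 5.1(b), the terms $r^{3/4}$ contribute at most 4 to the average over $\mathcal T$. Times with $k_n=0$ add at most $BM/T$ to the average of $Q_n$. ∎

### Proof of Lemma 6.3

Either score has the form $\mathbb EV(p^+)-V(p_1)$, where $V$ is continuous and convex on $[0,1]$ and $p^+$ is the updated first weight. It depends on $x$ only through $t=|f_1(x)-f_2(x)|$. If $V$ is affine, all scores vanish and the rule of Section 2.2 applies.

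Otherwise, let $0\le s<t$, and let $Y$ be a unit-variance observation with mean $0$ or $t$. With $\xi$ an independent standard normal, $Y'=(s/t)Y+\sqrt{1-s^2/t^2}\,\xi$ is such an observation with mean $0$ or $s$. Its updated weight is $\mathbb E[p^+(Y)\mid Y']$. Given $Y'$, the law of $p^+(Y)$ has support $[0,1]$, so Jensen's inequality is strict. The score is thus strictly increasing in $t$. ∎

### Proof of Theorem 6.4

Let $n\in\mathcal T$, and suppose the first $L$ draws lie in $\mathbb S^n$. Put $D=\max_i\|f_i-f_1\|$. By Lemma 6.3 in case (a), and Lemma 5.3 with $m=1$ in case (b), some $h=f_j-f_1$ has $|h(x^n)|\ge\kappa D$. On the cell of $x^n$, the function $h$ stays within $\kappa D/2$ of $h(x^n)$. Hence $Q_n\ge\kappa D/2$, which also holds if $k_n=0$. Therefore
$$\mathbb E\|f_{\vartheta_1^n}-f_{\vartheta_2^n}\|\le2\kappa^{-1}\mathbb EQ_n+BL\ell_n.$$
Average over $\mathcal T$ and apply Lemmas 5.1(a) and 6.1. ∎

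### Proof of Lemma 6.5

Let $O$ be the complex neighborhood. The functions $h_x(\theta,\theta')=f(x;\theta)-f(x;\theta')$ form a bounded set in the Banach space $A$ of bounded holomorphic functions on $O\times O$.

Fix $\omega\in\Theta^2$. The holomorphic germs at $\omega$ form a Noetherian local ring [9], with maximal ideal $\mathfrak m$. The ideal $I$ generated by all the $h_x$ is therefore generated by finitely many of them, say $h_{x_1},\dots,h_{x_q}$. By Krull's intersection theorem, $I=\bigcap_k(I+\mathfrak m^k)$. Membership in $I+\mathfrak m^k$ is a linear condition on finitely many Taylor coefficients. So the subspace $A_I\subset A$ of functions with germ in $I$ is closed.

For large $k$, let $E_k$ consist of those $h\in A_I$ that equal $\sum_ja_jh_{x_j}$ on the open ball of radius $1/k$ about $\omega$, with $a_j$ holomorphic and $|a_j|\le k$. These sets are convex and symmetric, they cover $A_I$, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a neighborhood of zero in $A_I$. After scaling, we have $h_x=\sum_ja_{x,j}h_{x_j}$ on one fixed ball, with coefficients bounded uniformly in $x$.

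By Montel's theorem again, the coefficient vectors are totally bounded in supremum norm on the ball of half the radius. So $\mathcal X$ is covered by finitely many sets, in each of which
$$|h_x-h_{x'}|\le\eta\max_j|h_{x_j}|\quad\text{on the smaller ball.}$$
Finitely many of the smaller balls cover $\Theta^2$. Intersecting the corresponding covers of $\mathcal X$ gives finitely many sets satisfying the inequality in Definition 6.2. By continuity in $x$, their closures satisfy it too. Successive differences of the closures form the required Borel partition. ∎

### Proof of Lemma 6.6

*Step 1: a two-point comparison.* For $0<u\le v$ and $r\ge0$, let
$$\psi(u,v;r)=\int\big(u\phi(y-r)-v\phi(y)\big)^+dy.$$
Put $\rho=\log(v/u)$. For $r>0$ the integrand is positive exactly when $y>\rho/r+r/2$. Hence $\partial_r\psi=u\phi(\rho/r-r/2)$, as in the Black–Scholes vega formula. Since $\psi(u,v;0)=0$,
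$$\psi(u,v;r)=\sqrt{\frac{uv}{2\pi}}\int_0^r\exp\Big(-\frac{\rho^2}{2y^2}-\frac{y^2}8\Big)dy.$$
In particular, $\psi$ increases with $r$. Set $\lambda=L^2M$ and $s=t/\lambda$. Substituting $y=\lambda y'$ in the integral for $r=t$, and using $e^{t^2/8}\le2$, gives
$$\psi(u,v';s)\le\frac2\lambda\psi(u,v;t)\quad\text{if }u\le v'\le v\text{ and }\log\frac vu\le\lambda\log\frac{v'}u.\tag{A.1}$$

Let $P,P'$ be finite mixtures of unit-variance normal densities. We use two bounds.

- (i) If every mean in $P$ is within $s$ of every mean in $P'$, then $\int(uP-vP')^+\le\psi(u,v;s)$. This follows from convexity of the positive part.
- (ii) If all means of one mixture exceed all means of the other by at least $t$, then $\int(uP-vP')^+\ge\psi(u,v;t)$. To see this, translate and reflect so that the means of $P$ are at least $t$ and those of $P'$ at most $0$. Then integrate over $y>\rho/t+t/2$.

*Step 2: the types.* The type of $\theta$ is the tuple $(x',\pm,a,a^\circ)$ defined as follows, with ties broken in a fixed order.

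- The alternative $x'$ and the sign satisfy $\pm(f_\theta(x')-f_1(x'))\ge t$.
- The alternative $a$ maximizes $(L-1)w(\theta)f_\theta+w(\theta_1)f_1$. Put $d_\theta(a')=w(\theta)(f_\theta(a')-f_\theta(a))$ and $d_1(a')=w(\theta_1)(f_1(a')-f_1(a))$. Then
$$(L-1)d_\theta(a')+d_1(a')\le0\quad\text{for all }a'\in\mathcal X.\tag{A.2}$$
- The alternative $a^\circ$ maximizes $\psi\big(d_\theta(a'),|d_1(a')|/(L-2);s\big)$ among the $a'$ with $d_\theta(a')>0$. If there is no such $a'$, then $a^\circ=a$.

There are at most $2M^3$ types, and the type is a measurable function of $\theta$ and $\theta_1$.

*Step 3: comparing scores.* Let $\theta_2,\dots,\theta_L$ share a type, and write $d_i=d_{\theta_i}$. Summing (A.2) gives $\sum_{i=1}^Ld_i(a')\le0$, so $a$ has the best weighted mean. Define $\bar w=\sum_iw(\theta_i)$ and
$$J(a',x)=\int\Big(\sum_{i=1}^Ld_i(a')\phi(y-f_i(x))\Big)^+dy.$$
The definition of $\nu^f$ gives
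$$\max_{a'}J(a',x)\le\bar w\,\nu^f(x)\le\sum_{a'}J(a',x).\tag{A.3}$$
Let $x$ have spread at most $s$. We claim that, for every $a'$,
$$J(a',x)\le\frac{2L}\lambda\,\bar w\,\nu^f(x').\tag{A.4}$$
If no $d_i(a')$ is positive, the left side is zero. Otherwise there are two cases.

First, suppose $d_2(a'),\dots,d_L(a')$ are all nonnegative or all nonpositive. Let $u$ and $-v$ be the sums of the positive and of the negative numbers among $d_1(a'),\dots,d_L(a')$. Then $0<u\le v$, and index 1 alone forms one of the two groups. By (i), (A.1) with $v'=v$, and (ii),
$$J(a',x)\le\psi(u,v;s)\le\frac2\lambda\psi(u,v;t)\le\frac2\lambda J(a',x').$$
With (A.3), this gives (A.4).

Second, suppose both signs occur among $d_2(a'),\dots,d_L(a')$. Then $d_1(a')<0$ by (A.2), and $I=\{i:d_i(a')>0\}$ has between 1 and $L-2$ elements. Discard the other negative terms, and pair each positive term with a share $1/(L-2)$ of the term of index 1. By (i) and the choice of $a^\circ$,
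$$J(a',x)\le\sum_{i\in I}\psi\Big(d_i(a'),\frac{|d_1(a')|}{L-2};s\Big)\le\sum_{i\in I}\psi\Big(d_i(a^\circ),\frac{|d_1(a^\circ)|}{L-2};s\Big).$$
Since $I$ is nonempty, $a^\circ\ne a$. As the type is shared, $d_i(a^\circ)>0$ for every $i\ge2$.

Fix $i\in I$, and put $u=d_i(a^\circ)$, $v=|d_1(a^\circ)|$ and $v'=v/(L-2)$. By (A.2), $v/u\ge L-1$, so
$$\frac{\log(v/u)}{\log(v'/u)}\le\frac{\log(L-1)}{\log\frac{L-1}{L-2}}\le(L-1)\log(L-1)\le\lambda.$$
Thus (A.1) bounds the $i$th term by $(2/\lambda)\psi(u,v;t)$. Dropping the other positive terms from $J(a^\circ,x')$ shows that $\psi(u,v;t)\le J(a^\circ,x')$. With (A.3), this again gives (A.4).

*Step 4: conclusion.* By (A.3) and (A.4),
$$\nu^f(x)\le\frac{2LM}\lambda\nu^f(x')\le\frac23\nu^f(x').$$
So $x$ can maximize the score only if all scores vanish. In that case the policy picks an alternative of largest spread, and $x'$ has spread at least $t>s$. In neither case is $x$ measured. ∎

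### Proof of Theorem 6.7

The case $L=2$ follows from Theorem 6.4. Let $L\ge3$ and $n\in\mathcal T$, and define
$$\varrho(\theta)=\sup\big\{r\ge0:\pi^n\{\theta':\|f_{\theta'}-f_\theta\|\ge r\}\ge1/2\big\}\le B.$$
The supremum is attained, by continuity of $\pi^n$ from above. Any ball about $f_\theta$ of radius greater than $\varrho(\theta)$ has posterior mass above $1/2$. Two such balls intersect, so $\|f_\theta-f_{\theta'}\|\le\varrho(\theta)+\varrho(\theta')$. With $t=\min(1,\varrho(\vartheta_1^n))$, this gives
$$\mathbb E\|f_{\vartheta_1^n}-f_{\vartheta_2^n}\|\le2\,\mathbb E\varrho(\vartheta_1^n)\le2B\,\mathbb Et.$$

Condition on $\mathcal F^n$ and $\vartheta_1^n$, and suppose $t>0$. Apply Lemma 6.6 with $\theta_1=\vartheta_1^n$ and $w=w^n$. Some type has posterior mass at least $1/(4M^3)$. So the event $E$ that $\vartheta_2^n,\dots,\vartheta_L^n$ share a type has conditional probability at least $(4M^3)^{1-L}$.

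Let $E'$ be the event that one of the first $L$ draws lies outside $\mathbb S^n$. Lemma 6.6 gives $L^2MQ_n\ge t\mathbf 1_E-\mathbf 1_{E'}$. Taking expectations,
$$\mathbb Et\le(4M^3)^{L-1}\big(L^2M\,\mathbb EQ_n+L\ell_n\big).$$
Average over $\mathcal T$ and apply Lemmas 5.1(a) and 6.1. ∎

### Proof of Corollary 6.8

Let $Y_j=e_{2^j}^{3/4}$. Each of the three theorems gives $\mathbb EY_j=O(2^{-3j/8})$. For $n>2^j$, the draw $\hat\theta^{2^j}$ is $\mathcal F^n$-measurable, so
$$A_n:=\int\|f_\theta-f_{\theta^*}\|^{3/4}\,\pi^n(d\theta)\le\mathbb E[Y_j\mid\mathcal F^n]+Y_j.$$
The inequalities of Doob and Markov give
$$\mathbb P\Big(\sup_{n>2^j}A_n>2^{-3j/8}j^{5/4}\Big)=O(j^{-5/4}).$$
By the Borel–Cantelli lemma, $A_n=O(n^{-3/8}\log^{5/4}n)$ almost surely. The posterior mass in the statement is at most $A_nn^{3/8}\log^{-3/2}n$, which tends to zero. Conditioning on $\theta^*$ completes the proof. ∎

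### Proof of Proposition 7.1

Take the pool $\{0,h\}^M$ with $h^2=M\log M/(72N)$, and put $k=2N/M$. Under any policy the posterior is a product over alternatives.

Use the noise array from the proof of Lemma 5.2. Call $x$ *bad* if $|\sum_{i\le j}\xi_{x,i}|>4\sqrt k$ for some $j\le k$. By Kolmogorov's inequality, each $x$ is bad with probability at most $1/16$. So with probability at least $3/4$, at most $M/4$ alternatives are bad.

At least $M/2$ alternatives are measured at most $k$ times. On the event above, at least $M/4$ alternatives therefore have posterior log-odds of absolute value at most
$$4h\sqrt k+\tfrac12kh^2=\tfrac23\sqrt{\log M}+\tfrac1{72}\log M\le\log M.$$
Every pool element then has posterior mass at most $(1-\frac1{2M})^{M/4}\le e^{-1/8}$. An estimate is at distance less than $h/2$ from at most one element. So the error is at least $h/2\ge\frac1{17}\sqrt{M\log M/N}$ with probability at least $\frac34(1-e^{-1/8})>\frac1{12}$.

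For the second claim, take the pool $\{(h,0),(0,h)\}$ with $h=N^{-1/2}$. The two laws of the data have KL divergence $1/2$, and hence total variation distance at most $1/2$. Any recommendation is wrong with probability at least $1/4$, at cost $h$. ∎

### Proof of Proposition 7.2

Consider the run that resamples in the same way but always measures alternative 3. By Lemma 4.1, it can be coupled to agree with KGDP-$f$ as long as (4.1) holds. As $\zeta\to0$, all its likelihood ratios up to time $N$ tend to 1 in probability.

In this limit, the number of candidates equal to $f_{(i)}$ at each iteration is binomial with parameters $L$ and $1/4$. By Hoeffding's inequality, it is below $0.23L$ with probability at most $e^{-L/1250}$. If the counts for $i=1,2,4$ are at least $0.23L$, then (4.1) holds for weights close enough to equal, since $0.54/0.23<5/2$. So the runs agree with probability at least $1-3Ne^{-L/1250}-o(1)\ge3/4-o(1)$.

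In the comparison run, $\hat\theta^N$ and $\theta^*$ become independent and uniform. Their best alternatives differ with limiting probability $1/2$, and then $OC_N\ge1/6$. For KGDP-$f$ this gives $\liminf\mathbb E\,OC_N\ge\frac16(\frac12-\frac14)=\frac1{24}$. ∎

### Proof of Proposition 7.3

Take $\Theta=\{1,\dots,3R\}$ and $f_\theta=(\zeta\theta,\ \mathbf 1\{R<\theta\le2R\})$, with $0<\zeta\le1/(3R)$. With probability $c_0=\binom{2R}L/\binom{3R}L$, no initial candidate lies in the middle third of $\Theta$.

Consider the run that always measures alternative 1. As $\zeta\to0$, with probability tending to one, its sample mean lies outside $[0,3R\zeta]$ at all times $1\le n\le N$. The small pool is then always the first or the last third.

On these two events no candidate comes from the middle third. Then $\nu^H(2)=0<\nu^H(1)$, and KGDP-$H$ agrees with this run. In the limit, $\hat\theta^N$ and $\theta^*$ in this run are uniform and independent of each other and of the initial candidates. Exactly one of them lies in the middle third with probability $4/9$. Hence $\liminf_{\zeta\to0}\mathbb P(e_N\ge1)\ge4c_0/9$, and we may take $c=c_0/3$. ∎
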